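# ITERATED LOGARITHM MINIMAX RATES FOR DYNAMIC TREATMENT REGIMES WITH UNKNOWN PROPENSITY SCORES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization error bounds for penalized A-learning tolerate misspecified main effects when the propensity score is known. We determine how much of this property survives when it is unknown. We assume sparse linear treatment contrasts, arbitrary bounded main effects, positivity, a margin condition with exponent $\alpha$, and subexponential errors that are independent of history and treatment. Neither the main effects nor the propensity scores need be smooth. For a fixed number $T$ of stages, and effective dimension at most $n^{1-\kappa}$ with $\kappa>0$, the minimax regret for the least favorable bounded features is of order $(\log_{T+1}n/\log_T n)^{1+\alpha}$, where $\log_T$ is the $T$-fold logarithm. Uniformly consistent learning is therefore possible, but each stage costs another logarithm. The lower bound is nonasymptotic and uses binary treatments and two features per stage. It shows that a small fixed regret requires a sample size of at least a tower of $T$ exponentials. For $T\ge2$, approximation error in the contrasts enters through the same iterated logarithm. If the errors have tails of order $\exp(-|x|^q)$ with $q>1$, the rate under correct contrasts becomes $(\log n)^{-(1-1/q)(1+\alpha)}$ for every fixed $T\ge2$.

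*MSC2020 subject classifications.* Primary 62C20; secondary 62D20, 62G05.

*Key words and phrases.* A-learning, backward induction, minimax lower bound, model misspecification, observational study.

## 1. Introduction

The care of a chronic disease involves a series of decisions, each made in light of the patient's response so far. A dynamic treatment regime (DTR) specifies a rule for each decision. Regression-based methods estimate these rules by backward induction. Among them, A-learning (Murphy (2003), Robins (2004)) is attractive because it concentrates on treatment contrasts, which are often much simpler than the main effects of patient history.

Oh, Qian and Cheung (2022) quantify this advantage in high dimensions. Suppose that $s$ of $J$ features approximate the contrasts with mean squared error $\xi^2$. Under a margin condition with exponent $\alpha$, together with eigenvalue and sparsity conditions, their inequality (3.8) bounds the regret of penalized A-learning by a quantity of order

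$$\{\xi^2+s\log(nJ)/n\}^{(1+\alpha)/(2+\alpha)}. \tag{1.1}$$

The main effects may be misspecified by a bounded amount. The price is that the features must be centered with the true propensity score. For observational studies, the authors remark that a root-$n$ estimate of the score would suffice. We ask how far this requirement can be relaxed.

Earlier work suggests that it cannot be dropped. Without smoothness, Ritov and Bickel (1990) rule out polynomial rates in the partially linear model, and Robins and Ritov (1997) show that uniformly consistent estimation of a population mean requires the selection probabilities. The structure-agnostic theory of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024) gives lower bounds proportional to the product of the two nuisance errors. Jin, Mackey and Syrgkanis (2025) prove such a bound for the partially linear model with binary treatment. They also obtain improvements when the *treatment* noise is non-Gaussian and independent of the covariates. Gu et al. (2026) and Hu and Simchi-Levi (2026) refine the theory by separating approximation and stochastic errors. These results concern one stage. For many stages, Wang, Foster and Kakade (2021) show that offline learning with linear value functions can require exponentially many samples.

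The setting of Oh, Qian and Cheung (2022) has more structure than the usual structure-agnostic model. The *outcome* errors are independent of history and treatment, and misspecification is bounded in the supremum norm. We show that these two assumptions and positivity make the optimal DTR uniformly learnable with no further information on the propensity score. We also find the exact rate. For fixed $T\ge2$ and $s\log(nJ)\le n^{1-\kappa}$, the power function in (1.1) must be replaced by

$$x\longmapsto\left\{\frac{\log_{T+1}(1/x)}{\log_T(1/x)}\right\}^{1+\alpha}.$$

The same holds for $T=1$ when $\xi=0$. Thus the sample size depends on the horizon through the *height* of a tower of exponentials. The tower occurs under the Bernstein moment condition used by those authors. With correct contrasts, it disappears for every lighter Weibull-type tail. We are not aware of earlier minimax rates of this form for treatment regimes.

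Several ingredients have precedents. The use of outcome tails to overcome selection appears in identification at infinity (Chamberlain (1986), D'Haultfœuille and Maurel (2013)) and in design sensitivity (Rosenbaum (2010)). Hiding a confounder in a fine partition of an observed covariate follows Robins and Ritov (1997). Moment matching is a standard lower bound method (Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)), and the rate $\log\log n/\log n$ is familiar from Gaussian mixtures (Wu and Yang (2020)). Our main construction links the stages. It converts a very small ambiguity about one contrast into a far larger ambiguity about the preceding one, while keeping the errors exactly independent.

Section 2 describes the model and a minimum distance estimator. Section 3 gives matching upper and lower bounds, and Section 4 treats lighter tails. Section 5 concludes. The proofs are in the Appendices.

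## 2. A-learning by minimum distance

We observe $n\ge2$ independent trajectories $(O_1,A_1,\dots,O_T,A_T,O_{T+1})$ from a law $P$. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$. The treatment $A_t$ takes finitely many values and has propensity score $p_t(a|h)$. The outcome $Y_t$ is a known function of $H_{t+1}$. We assume consistency and sequential ignorability. The value $V(\boldsymbol\pi)=E_{\boldsymbol\pi}\sum_tY_t$ of a regime is then obtained by setting $A_t=\pi_t(H_t)$ and keeping the other transition kernels.

Put $V^o_{T+1}=0$, and define

$$Q_t^o(h,a)=E[Y_t+V^o_{t+1}(H_{t+1})\mid H_t=h,A_t=a],\qquad V_t^o(h)=\max_aQ_t^o(h,a).$$

Let $G_t=V_t^o-Q_t^o$, and let $\boldsymbol\pi^o$ be an optimal regime. The regret of $\boldsymbol\pi$ satisfies the telescoping identity (Murphy (2005))

$$V(\boldsymbol\pi^o)-V(\boldsymbol\pi)=\sum_{t=1}^TE_{\boldsymbol\pi}G_t(H_t,A_t). \tag{2.1}$$

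The A-learning errors are

$$\varepsilon_t=Y_t+\sum_{l>t}\{Y_l+G_l(H_l,A_l)\}-Q_t^o(H_t,A_t).$$

A *design* consists of the sample spaces, the outcome functions, features $\Phi_t(h,a)\in[-1,1]^J$, and working propensity scores $\tilde p_t(a|h)\ge1/S$. It is known to the statistician. Fix *model constants*

$$S>2,\quad B\ge3,\quad C\ge1,\quad \alpha\ge0,\quad \sigma>0,\quad 0<\eta\le1,\quad q\ge1.$$

The quantities $2\le s\le J$, $\xi\ge0$ and $0<\gamma\le\log(S-1)$ may vary with $n$. Write

$$\Theta=\{\boldsymbol\theta\in\mathbb R^J:\|\boldsymbol\theta\|_0\le s,\ \|\boldsymbol\theta\|_1\le B\},\qquad \|X\|_{\psi_q}=\inf\{c>0:Ee^{|X/c|^q}\le2\}.$$

The model $\mathcal P$ consists of the laws that satisfy the following at every stage.

**(M1)** The error $\varepsilon_t$ is independent of $(H_t,A_t)$, and $\|\varepsilon_t\|_{\psi_q}\le\sigma$.

**(M2)** $Q_t^o(h,a)=\Phi_t^{\mathsf T}(h,a)\boldsymbol\theta_t+m_t(h)+e_t(h,a)$, where $\boldsymbol\theta_t\in\Theta$, $\|m_t\|_\infty\le\eta$ and $Ee_t^2(H_t,A_t)\le\xi^2$.

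**(M3)** $p_t\ge1/S$ and $e^{-\gamma}\le p_t/\tilde p_t\le e^\gamma$.

**(M4)** $P\{0<G_t(H_t,a)\le x\text{ for some }a\}\le Cx^\alpha$ for all $x>0$.

For $q=1$, (M1) is Assumption (A1) of Oh, Qian and Cheung (2022), up to the values of the constants. The error law is unknown. The bound on $m_t$ corresponds to their (A3), and (M4) is their margin condition. If $\tilde p_t$ is uniform and $\gamma=\log(S-1)$, then (M3) states only positivity, so the propensity score is *completely unknown*. A small $\gamma$ represents an accurate score estimated from an independent sample.

We study

$$\mathcal R_n=\sup_{\text{designs}}\ \inf_{\hat{\boldsymbol\pi}}\ \sup_{P\in\mathcal P}\mathbf E\{V(\boldsymbol\pi^o)-V(\hat{\boldsymbol\pi})\},$$

where $\mathbf E$ averages over the sample and only designs with nonempty $\mathcal P$ are considered.

Our estimator applies the minimum distance principle (see Yatracos (1985)) to A-learning residuals. For $\boldsymbol\vartheta\in\Theta^T$, these residuals are

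$$R_t(\boldsymbol\vartheta)=Y_t+\sum_{l>t}\Big[Y_l+\max_a\Phi_l^{\mathsf T}(H_l,a)\boldsymbol\vartheta_l-\Phi_l^{\mathsf T}(H_l,A_l)\boldsymbol\vartheta_l\Big]-\Phi_t^{\mathsf T}(H_t,A_t)\boldsymbol\vartheta_t.$$

Let $\mathcal N\subset\Theta$ be a $1/n$-net in the $l_1$ norm with $|\mathcal N|\le(3BJn)^s$. Given tolerances $\delta_t>0$ and finite sets $\mathcal X_t$ of functions bounded in modulus by one, proceed as follows.

1. For each stage $t$, pair $\boldsymbol\vartheta,\boldsymbol\vartheta'\in\mathcal N^T$, treatments $a,b$ and integer $|j|\le2B/\eta+1$, set
$$D_a(h)=\Phi_t^{\mathsf T}(h,a)(\boldsymbol\vartheta_t-\boldsymbol\vartheta_t'),\qquad w=1\{D_a-D_b>\delta_t,\ j\eta\le D_b<(j+1)\eta\}. \tag{2.2}$$
Let $\mathcal F$ collect all the resulting functions
$$f_c=w(H_t)\frac{1\{A_t=c\}}{\tilde p_t(c|H_t)}\chi\{R_t(\boldsymbol\vartheta')\},\qquad c\in\{a,b\},\ \chi\in\mathcal X_t. \tag{2.3}$$

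2. Choose $\hat P\in\mathcal P$ minimizing $\max_{f\in\mathcal F}|\mathbb P_nf-\hat Pf|$ to within $1/n$, where $\mathbb P_n$ is the empirical law.

3. Take a representation (M2) of $\hat P$, and round its coefficients to $\hat{\boldsymbol\vartheta}\in\mathcal N^T$. Return $\hat\pi_t(h)\in\arg\max_a\Phi_t^{\mathsf T}(h,a)\hat{\boldsymbol\vartheta}_t$.

Since $\mathcal F$ is finite, Step 2 can be restricted to a countable set of laws whose moment vectors are dense. The estimator is therefore measurable. We make no claim that it can be computed efficiently.

## 3. Generalization error bounds

Let $\log_k$ and $\exp_k$ denote the $k$-fold iterates of $\log$ and $\exp$. Define

$$r_T(x)=\frac{\log_{T+1}x}{\log_Tx},\qquad \mathcal E^2=\xi^2+\frac{s\log(nJ)}n,\qquad N=\frac{\gamma^2}{\mathcal E^2}.$$

Thus $\mathcal E^2$ is the sum of approximation and estimation errors in (1.1).

### 3.1. Upper bound

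To see why learning is possible, consider one stage and a constant treatment effect. The outcome in each arm is a bounded main effect plus independent noise, shifted by the effect of treatment. By positivity, the main effect has the same support in both arms. A wrong value of the treatment effect displaces one support relative to the other. Roughly $L$ moments detect a displacement of order $\eta\gamma/L$, provided that they are known to accuracy $L^{-O(L)}$. At an earlier stage, the available accuracy is limited by the error in the later contrasts.

Accordingly, put $\omega_0=(2\sigma+12B)^{-1}$ and $L_{T+1}=N^{1/2}$, and use

$$L_t=\left\lfloor\frac{\log L_{t+1}}{3\log\log L_{t+1}}\right\rfloor,\qquad \delta_t=\frac{64\eta\gamma}{L_t},\qquad \mathcal X_t=\{y\mapsto e^{ik\omega_0y/L_t}:k=-L_t,\dots,L_t\}. \tag{3.1}$$

**THEOREM 1.** *There is an $N_0$, depending only on $T$ and the model constants, such that for every design and $N\ge N_0$, the estimator with tuning (3.1) satisfies*

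$$\sup_{P\in\mathcal P}\mathbf E\{V(\boldsymbol\pi^o)-V(\hat{\boldsymbol\pi})\}\le C\{800\,\eta\gamma\,r_T(N)\}^{1+\alpha}+\gamma\,r_T(N)^{2+\alpha}.$$

### 3.2. Lower bound

No estimator avoids the loss of a logarithm at each stage.

**THEOREM 2.** *Let $q=1$. There is an integer $L_*$, depending only on $S,\eta,\sigma$, such that for all $T\ge1$ and all integers $L\ge L_*$,*

$$\mathcal R_n\ge\frac18\Big(\frac{\eta\gamma}{32L}\Big)^{1+\alpha}$$

*under either of the following conditions:*

(i) $n\le\exp_T\{(L\log L)/5\}$;

(ii) *$T\ge2$, $\xi>0$ and $\xi^{-2}\le\exp_T\{(L\log L)/5\}$, with $n$ arbitrary.*

*The bound is proved for a design with binary treatments, $\tilde p_t=1/2$ and two features per stage. Under all laws used, the Gram matrices of these two features have eigenvalues at least $1/16$. In case (i), these laws have $e_t=0$.*

**COROLLARY 1.** *Let $q=1$, and fix $T$ and $\kappa\in(0,1)$.*

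(a) *Suppose that $\xi=0$ and $N\ge n^\kappa$, and that either $\gamma$ is fixed or $\alpha=0$. Then, as $n\to\infty$,*
$$\mathcal R_n\asymp\{\gamma\,r_T(n)\}^{1+\alpha}.$$

(b) *Suppose that $T\ge2$, $\gamma$ is fixed and $s\log(nJ)\le n^{1-\kappa}$. Then, as $\mathcal E\to0$,*
$$\mathcal R_n\asymp r_T(\mathcal E^{-2})^{1+\alpha}.$$

PROOF. Let $x=\min(n,\xi^{-2})$, with $x=n$ if $\xi=0$. The integer $L=\lceil6/r_T(x)\rceil$ satisfies $(L\log L)/5\ge\log_Tx$ for large $x$, so Theorem 2 applies. In both cases $\log x\asymp\log N\asymp\log\mathcal E^{-2}$. Hence the values of $r_T$ at these three arguments have the same order. The second term in Theorem 1 is negligible because $\gamma^\alpha$ is bounded away from zero. □

REMARKS.

1. Taking $L=L_*$ in Theorem 2 gives a positive lower bound that does not depend on $T$ and holds for all $n\le\exp_T(1)$. This is true for any fixed $\gamma>0$, however close the study is to a balanced trial.

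2. By case (ii), the polynomial dependence of (1.1) on approximation error fails at every sample size.

3. Theorem 2 permits $\gamma\to0$ at any speed. Take $\alpha=\xi=0$ and $s=J=2$. Retaining the rate $(\log n/n)^{1/2}$ in (1.1) then requires $\gamma=O\{(\log n/n)^{1/2}/r_T(n)\}$. Thus the root-$n$ accuracy suggested by Oh, Qian and Cheung (2022) is necessary up to logarithms, when accuracy is all that is assumed about the working score.

4. The product $\eta\gamma$ is the usual order of the bias of a doubly robust estimator. In the setting of Corollary 1(a) with $\alpha=0$, it can be improved by the factor $r_T(n)$ and by no more in order. This does not conflict with the structure-agnostic lower bounds cited above, which do not impose (M1).

## 4. Errors with lighter tails

The exponent $q=1$ is the only one at which the logarithms accumulate.

**THEOREM 3.** *Let $q>1$ and $\xi=0$, and fix $T$ and $\kappa\in(0,1)$. Suppose that $N\ge n^\kappa$, and that either $\gamma$ is fixed or $\alpha=0$. Then, as $n\to\infty$,*

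$$\mathcal R_n\asymp\begin{cases}(\gamma\log\log n/\log n)^{1+\alpha},&T=1,\\[2pt] \{\gamma(\log n)^{-(1-1/q)}\}^{1+\alpha},&T\ge2.\end{cases}$$

For sub-Gaussian errors, fixed $\gamma$ and $\alpha=0$, the second stage slows the rate to $(\log n)^{-1/2}$, and further stages affect only the constant. The upper bound uses the estimator of Section 2 with a truncated real exponential in place of the Fourier functions. Monotonicity then controls the effect of errors from later stages.

## 5. Conclusion

With independent errors and bounded misspecification, uniform consistency of an estimated DTR does not require knowledge of the propensity score. The polynomial rate does. Under subexponential tails the minimax rate is an iterated logarithm whose depth is the number of stages, so useful guarantees for observational studies need further structure in the propensity scores or the main effects.

Our upper bounds are for fixed $T$ and use the model constants, $s$, $\gamma$ and $\xi$. We have not determined the leading constants, nor the exact dependence on $\xi$ when $T=1$ or $q>1$. Efficient computation in high dimensions also remains open.

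## APPENDIX A: PROOF OF THEOREM 1

Here $\lesssim$ hides constants that depend only on $T$ and the model constants.

Fix $P,P'\in\mathcal P$, and use primes for objects belonging to $P'$. Put $d=\max_{f\in\mathcal F}|Pf-P'f|$. Round the coefficients in (M2) to $\boldsymbol\vartheta,\boldsymbol\vartheta'\in\mathcal N^T$, and absorb the rounding errors into $e_t,e_t'$. By positivity, $\bar e_t=\max_a|e_t(H_t,a)|$ satisfies

$$E\bar e_t\le S\xi+1/n\lesssim\mathcal E,$$

and likewise under $P'$. With $D_a$ as in (2.2), define

$$\Delta_t=\max_{a,b}\{D_a(H_t)-D_b(H_t)\},\qquad x_t=E(\Delta_t-\delta_t)_+.$$

The function $\max_b\Phi_l^{\mathsf T}(H_l,b)\boldsymbol\vartheta_l'-\Phi_l^{\mathsf T}(H_l,a)\boldsymbol\vartheta_l'$ differs from $G_l(H_l,a)$ by at most $\Delta_l+2\bar e_l$. Consequently,

$$\begin{aligned}
R_t(\boldsymbol\vartheta')&=\varepsilon_t+m_t(H_t)+D_{A_t}(H_t)+\zeta_t,& |\zeta_t|&\le\sum_{l>t}\Delta_l+2\sum_{l\ge t}\bar e_l&&\text{under }P,\\
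R_t(\boldsymbol\vartheta')&=\varepsilon_t'+m_t'(H_t)+\zeta_t',& E'|\zeta_t'|&\lesssim\mathcal E&&\text{under }P'.
\end{aligned}\tag{A.1}$$

Let $\boldsymbol\pi'$ be greedy for $\boldsymbol\vartheta'$. The variable $G=G_t(H_t,\pi_t'(H_t))$ satisfies

$$G\le\Delta_t+2\bar e_t,\qquad G\le2\delta_t1\{0<G\le2\delta_t\}+2(G-\delta_t)_+.$$

The law of $H_t$ under $\boldsymbol\pi'$ has density at most $S^{t-1}$ with respect to its law under $P$. Hence (2.1) and (M4) give

$$V(\boldsymbol\pi^o)-V(\boldsymbol\pi')\le\sum_{t=1}^TS^{t-1}\{C(2\delta_t)^{1+\alpha}+2x_t+4E\bar e_t\}. \tag{A.2}$$

Both (A.1) and (A.2) hold for any tuning.

**LEMMA 1.** *Use the tuning (3.1), and suppose that $L_t\ge\max(2,64\gamma)$. Then*

$$x_t\lesssim\Big(\frac{2L_t}{\omega_0\eta}\Big)^{L_t}\mathcal E_t,\qquad\text{where }\ \mathcal E_t=d+\mathcal E+\sum_{l>t}(\delta_l+x_l).$$

PROOF. Drop the subscript from $L_t,\delta_t,m_t,H_t$. Fix $a,b,j$ and the corresponding weight $w$. Put $\rho_c=p_t(c|H)/\tilde p_t(c|H)$ and

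$$z_c(\omega)=E[w\rho_ce^{i\omega(m+D_c)}],\qquad z_c'(\omega)=E'[w\rho_c'e^{i\omega m'}].$$

Let $\varphi,\varphi'$ be the characteristic functions of $\varepsilon_t,\varepsilon_t'$. By (A.1) and independence, at every frequency in (3.1),

$$|\varphi z_c-\varphi'z_c'|\lesssim\mathcal E_t,\qquad c\in\{a,b\}. \tag{A.3}$$

Since $x^2\le e^{|x|^q}$, we have $E\varepsilon_t^2\le2\sigma^2$. Thus $|\varphi(\omega)|\ge1-\sigma^2\omega^2\ge3/4$ at these frequencies. The identity

$$\varphi(z_az_b'-z_bz_a')=(\varphi z_a-\varphi'z_a')z_b'-(\varphi z_b-\varphi'z_b')z_a'$$

now eliminates both error laws:

$$|z_az_b'-z_bz_a'|\lesssim\mathcal E_t\,E'w. \tag{A.4}$$

Let $\Psi(x)=\sin^L(\omega_0x/L)$. Every translate of $\Psi$ is a linear combination of the functions in $\mathcal X_t$, with coefficients whose moduli sum to one. Draw $H$ and $H'$ independently from $P$ and $P'$, and set

$$\Xi=m(H)+m'(H')+D_b(H)+(3-j)\eta,\qquad \Delta=D_a(H)-D_b(H).$$

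Taking the appropriate linear combination in (A.4) gives

$$E\big[w(H)w(H')\{\rho_a\rho_b'\Psi(\Xi+\Delta)-\rho_b\rho_a'\Psi(\Xi)\}\big]\lesssim\mathcal E_t\,E'w. \tag{A.5}$$

On $\{w(H)=1\}$ we have $\eta\le\Xi\le6\eta$, $\Delta>\delta$ and $\Xi+\Delta\le6B$. For $0<x\le6B$, the angle $\omega_0x/L$ is at most $1/2$. Therefore

$$\Psi(x)\ge\Big(\frac{\omega_0x}{2L}\Big)^L,\qquad \frac{d}{dx}\log\Psi(x)\ge\frac L{2x}.$$

Since $\delta\le\eta$, we also have $(L/2)\log\{1+\delta/(6\eta)\}\ge L\delta/(14\eta)\ge4\gamma$. It follows that

$$e^{-4\gamma}\frac{\Psi(\Xi+\Delta)}{\Psi(\Xi)}\ge\Big(\frac{6\eta+\Delta}{6\eta+\delta}\Big)^{L/2}\ge1+\frac{\Delta-\delta}{7\eta}.$$

By (M3), the expression in braces in (A.5) is at least $\{\omega_0\eta/(2L)\}^L(\Delta-\delta)/(7\eta)$. If $E'w>0$, division by $E'w$ yields

$$E[w(\Delta-\delta)]\lesssim\{2L/(\omega_0\eta)\}^L\mathcal E_t.$$

If $E'w=0$, then (A.3) at $\omega=0$ gives $Ew\lesssim\mathcal E_t$, and the same bound follows. Summing over the boundedly many triples $(a,b,j)$ proves the lemma. □

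PROOF OF THEOREM 1. As $N\to\infty$, every $L_t$ tends to infinity and $L_t=o(\log L_{t+1})$. Hence, for large $N$,

$$\{2L_t/(\omega_0\eta)\}^{L_t}\le(\log L_{t+1})^{L_t}\le L_{t+1}^{1/3}.$$

Put $\Lambda=1+d/\mathcal E$, so that $d+\mathcal E=\Lambda\gamma/L_{T+1}$. Backward induction with Lemma 1 gives

$$\mathcal E_t\lesssim\Lambda\gamma/L_{t+1},\qquad x_t\lesssim\Lambda\gamma L_{t+1}^{-2/3}\le\Lambda\gamma/L_t.$$

These bounds are deterministic, so we may take $P'=\hat P$. Then $d\le2\max_f|\mathbb P_nf-Pf|+1/n$. The functions in $\mathcal F$ are bounded by $S$, and $\log|\mathcal F|\lesssim s\log(nJ)$. Hoeffding's inequality and a union bound give $\mathbf Ed\lesssim\mathcal E$. By (A.2), the expected regret is at most

$$\{1+o(1)\}\,C(128\eta\gamma/L_1)^{1+\alpha}+O(\gamma L_2^{-2/3}).$$

Finally, $1/L_1\sim6r_1(N)$ if $T=1$, and $1/L_1\sim3r_T(N)$ if $T\ge2$. Moreover, $L_2^{-2/3}$ is of smaller order than every power of $1/L_1$. □

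## APPENDIX B: PROOF OF THEOREM 2

The argument has three steps.

- Lemma 2 hides a treatment effect of order $1/L$ at one stage, leaving a very small discrepancy in the outcome law.
- Lemma 3 cancels this discrepancy exactly, using the hidden effect at the next stage.
- Lemma 4 assembles the stages into laws in $\mathcal P$ that cannot be reliably distinguished.

Constants in this appendix do not depend on $T$, $n$ or $\gamma$. The $\psi_q$ norm of a law means that of a variable with this law. Besides the triangle inequality, we use three elementary facts:

- $|EX|\le\|X\|_{\psi_q}$ and $\|X-EX\|_{\psi_q}\le2\|X\|_{\psi_q}$;
- if densities satisfy $f_1\le Df_2$ with $D\ge1$, then $\|f_1\|_{\psi_q}\le D\|f_2\|_{\psi_q}$;
- if $|X|\le v$, then $\|X\|_{\psi_q}^q\le v^{q-1}\|X\|_{\psi_1}$.

Let $\ell_\beta(y)=e^{-|y|/\beta}/(2\beta)$, which has $\psi_1$ norm $2\beta$. Let $\Pi_{L,v}$ be the density of a sum of $L$ independent uniform variables on $[-v/L,v/L]$. Hoeffding's inequality gives $\|\Pi_{L,v}\|_{\psi_1}=O(v/\sqrt L)$.

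**LEMMA 2.** *Let the integer $L$ be sufficiently large, depending only on $S$. Put $\tau=\eta\gamma/(16L)$, and let $\mu$ be the density proportional to $e^{-8L|x|/\eta}$ on $[-\eta/2,\eta/2]$. There is a density $\mu^+$ with $e^{-\gamma}\mu\le\mu^+\le e^\gamma\mu$ such that $\nu=\mu^+(\cdot-\tau)$ and $K(x)=\int_{-\infty}^x(\mu-\nu)$ are supported in $[-\eta,\eta]$ and satisfy*

$$\|\mu-\nu\|_1\le\gamma e^{-2L},\qquad \|K\|_1\le\eta\gamma e^{-2L}. \tag{B.1}$$

*Moreover, for every $v>0$,*

$$\|(\mu-\nu)*\Pi_{L,v}\|_1\le\gamma(\eta/v)^L,\qquad \|K*\Pi_{L,v}\|_1\le\eta\gamma(\eta/v)^L. \tag{B.2}$$

PROOF. First rescale the support of $\mu$ to $[-1,1]$. The shift becomes $\tau_0=\gamma/(8L)\le1/4$. Let $w(x)=e^{-4L|x|}$ and $z=\int_{-1}^1w\ge1/(4L)$. For a polynomial $p$, define

$$\begin{aligned}\mathcal L(p)&=\int_{-1}^1p(x-\tau_0)w(x)\,dx-\int_{-1}^1p(x)w(x+\tau_0)\,dx\\ &=\Big(\int_{-1-\tau_0}^{-1}-\int_{1-\tau_0}^1\Big)p(x)w(x+\tau_0)\,dx.\end{aligned}$$

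Let $p_j(x)=\sqrt{2j+1}\,P_j(2x)$, where $P_j$ is the Legendre polynomial. These functions are orthonormal on $[-1/2,1/2]$. Recall that $|P_j(y)|\le1$ for $|y|\le1$, and $|P_j(y)|\le(2|y|)^j$ otherwise. The function

$$c=1_{[-1/2,1/2]}\sum_{j=0}^L\mathcal L(p_j)p_j$$

satisfies $\int pc=\mathcal L(p)$ whenever $\deg p\le L$. Since $5<e^2$,

$$\|c\|_\infty\le2\tau_0(L+1)^25^Le^{\gamma/2-4L}=o(\gamma e^{-2L}/L),$$

uniformly over $0<\gamma\le\log(S-1)$.

Set $\mu^+=\{w(\cdot+\tau_0)+c\}1_{[-1,1]}/z$. The ratio $w(x+\tau_0)/w(x)$ lies in $[e^{-\gamma/2},e^{\gamma/2}]$, and $\sup|c|/w=o(\gamma)$. This proves the bounds on $\mu^+/\mu$. By construction,

$$\int p(x)\mu^+(x)\,dx=\int p(x-\tau_0)\mu(x)\,dx\qquad(\deg p\le L).$$

Thus $\mu^+$ is a probability density, and $\mu$ and $\nu$ have the same moments through order $L$. They differ only through $c$ and two boundary intervals, so

$$\|\mu-\nu\|_1\le(2\tau_0e^{\gamma/2-4L}+\|c\|_\infty)/z\le\gamma e^{-2L}.$$

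Return to the original scale. Since $|K|\le\|\mu-\nu\|_1/2$, we obtain (B.1).

Both $f=\mu-\nu$ and $f=K$ are orthogonal to polynomials of degree less than $L$. The $L$-fold primitive of $f$ is therefore supported in $[-\eta,\eta]$, and its $L^1$ norm is at most $(2\eta)^L\|f\|_1/L!$. The $L$th distributional derivative of $\Pi_{L,v}$ has total variation at most $(L/v)^L$. Hence $\|f*\Pi_{L,v}\|_1\le(2e\eta/v)^L\|f\|_1$, and (B.2) follows from (B.1). □

For integers $L_1,\dots,L_T$ to be chosen below, let $\tau_t,\mu_t,\mu_t^+,\nu_t,K_t$ be the objects of Lemma 2. Define

$$W_t^0=\mu_t,\qquad W_t^1=\tfrac12\{\mu_t(\cdot-\tau_t)+\nu_t\}.$$

Up to a constant shift, these will be the two possible laws of the optimal future value at stage $t$. They are supported in $[-\eta,\eta]$ and have $\psi_1$ norms $O(1/L_t)$. If $u_t$ is the uniform density on $[0,\tau_t]$, then

$$W_t^0-W_t^1=\frac{\tau_t}2\frac{d}{dx}\Big(\mu_t*u_t+\frac{K_t}{\tau_t}\Big). \tag{B.3}$$

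Let $W_{T+1}^0$ and $W_{T+1}^1$ both be the point mass at zero.

**LEMMA 3.** *Let $t<T$, and suppose that $v,\beta>0$ satisfy*

$$256L_{t+1}e^{2(v+2\eta)/\beta}\max\{(\eta/v)^{L_t},e^{-2L_{t+1}}\}\le1. \tag{B.4}$$

*Put $k^+=\ell_\beta*\Pi_{L_t,v}*\mu_{t+1}*u_{t+1}$. There are a probability density $k_t\le2k^+$ and an integrable function $g_t$ such that*

$$4(|g_t|*W_{t+1}^z)(y)\le k_t(y-x)\qquad(y\in\mathbb R,\ |x|\le\eta,\ z=0,1) \tag{B.5}$$

*and*

$$g_t*(W_{t+1}^1-W_{t+1}^0)=(\mu_t-\nu_t)*k_t. \tag{B.6}$$

PROOF. Define

$$k=k^++\tau_{t+1}^{-1}\,\ell_\beta*\Pi_{L_t,v}*K_{t+1},\qquad g=-2\tau_{t+1}^{-1}\,\ell_\beta*\Pi_{L_t,v}*K_t.$$

Apply (B.3) at stage $t+1$ and move the derivative onto $K_t$. This shows that $(k,g)$ satisfies (B.6).

Put $\bar v=v+2\eta$. A shift by at most $\bar v$ changes $\ell_\beta$ by a factor between $e^{-\bar v/\beta}$ and $e^{\bar v/\beta}$. In particular, $k^+(y-x)\ge e^{-\bar v/\beta}\ell_\beta(y)$ for $|x|\le\eta$. By (B.1), (B.2) and (B.4),

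$$|k-k^+|\le16L_{t+1}e^{-2L_{t+1}}e^{\bar v/\beta}\ell_\beta\le k^+/16$$

and

$$(|g|*W_{t+1}^z)(y)\le32L_{t+1}(\eta/v)^{L_t}e^{\bar v/\beta}\ell_\beta(y)\le k^+(y-x)/8.$$

Thus $k$ is positive and (B.5) holds for $(k,g)$. Divide both functions by $\int k\in[15/16,17/16]$. □

**LEMMA 4.** *Let $q\ge1$. Suppose that probability densities $k_t$ and integrable functions $g_t$, $t=1,\dots,T$, satisfy (B.5),*

$$n\sum_{t=1}^T\|(\mu_t-\nu_t)*k_t-g_t*(W_{t+1}^1-W_{t+1}^0)\|_1\le\frac14 \tag{B.7}$$

*and*

$$\sum_{t=1}^T\big(\|k_t\|_{\psi_q}+\|W_t^0\|_{\psi_q}+\|W_t^1\|_{\psi_q}\big)\le\frac{\min(\sigma,\eta)}2. \tag{B.8}$$

*Then $\mathcal R_n\ge(\tau_1/2)^{1+\alpha}/8$, even when $\xi=0$.*

PROOF. *The design.* Let $A_t\in\{0,1\}$ and $\tilde p_t=1/2$. The observations are

$$O_1=(X,Z_1,U_1),\qquad O_{t+1}=(Y_t,Z_{t+1},U_{t+1}),$$

where $X\in\{-1,0,1\}$, $Z_t\in\{0,1\}$ and $U_t\in[0,1)$. The features are

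$$\Phi_1=(XA_1,Z_1A_1)^{\mathsf T},\qquad \Phi_t=(A_t-1,Z_tA_t)^{\mathsf T}\quad(t\ge2).$$

They are padded with zeros if $J>2$.

In all the laws below, $Z_1=1$ and $P(X=0)=(\tau_1/2)^\alpha/2$, and the values $X=\pm1$ are equally likely. Each $U_t$ is uniform and independent of everything listed before it. Define the offsets

$$o_1=(2X-\tau_1/2)A_1,\qquad o_t=2(A_t-1)\quad(t\ge2).$$

*The alternatives.* Let $I=4Tn^2$, and fix an array $\mathbf b=(b_{ti})$ in $[0,1)^{T\times I}$, indexed by $0\le i<I$. Put

$$U_t^*=(IU_t+b_{t,\lfloor IU_t\rfloor})\bmod1.$$

This variable is exactly uniform for every $\mathbf b$. Obtain $M_t$ by applying to $U_t^*$ the quantile function of $\mu_t$ if $Z_t=0$, and that of $(\mu_t+\mu_t^+)/2$ if $Z_t=1$. Thus $M_t$ is a function of the observed history.

Under $P_{\mathbf b}$, let

$$p_t(1|H_t)=\begin{cases}1/2,&Z_t=0,\\ \mu_t^+(M_t)/\{\mu_t(M_t)+\mu_t^+(M_t)\},&Z_t=1.\end{cases}$$

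Lemma 2 and $1+e^\gamma\le S$ give (M3). Put $\bar M_t=M_t+\tau_tZ_tA_t$. Given $(H_t,A_t)$, let the density of $(Y_t-o_t,Z_{t+1})$ at $(y,z)$ be

$$\tfrac12k_t(y-\bar M_t)+(-1)^zZ_tA_t\,(g_t*W_{t+1}^{1-z})(y). \tag{B.9}$$

By (B.5), this is at least $k_t(y-\bar M_t)/4$. Its total mass is one, because the integrals of the two perturbations cancel.

We claim that, for constants $c_t$ with $c_{T+1}=0$,

$$Q_t^o=o_t+\bar M_t+c_t. \tag{B.10}$$

Suppose that this holds at a stage $t+1\le T$. Treatment 1 is optimal there. Therefore, given the past and $Z_{t+1}=z$, the variable $V_{t+1}^o-c_{t+1}$ has law $W_{t+1}^z$. This last statement also holds for $t=T$.

Convolve (B.9) with $W_{t+1}^z$ and sum over $z$. The perturbations contribute

$$Z_tA_t\,\big(g_t*W_{t+1}^1*W_{t+1}^0-g_t*W_{t+1}^0*W_{t+1}^1\big)=0.$$

Hence $Y_t+V_{t+1}^o-o_t-\bar M_t-c_{t+1}$ is independent of $(H_t,A_t)$ and has law

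$$k_t*(W_{t+1}^0+W_{t+1}^1)/2.$$

This proves (B.10), with $c_t-c_{t+1}$ equal to the mean of that law.

The residual $Y_l+V_{l+1}^o-Q_l^o$ is thus independent of $(H_l,A_l)$, and it is a function of $H_{l+1}$. Since $\varepsilon_t$ is the sum of these residuals over $l\ge t$, it is independent of $(H_t,A_t)$. By (B.8), $\|\varepsilon_t\|_{\psi_q}\le\sigma$ and $|c_t|\le\eta/2$. Thus (M1) holds, and (M2) holds with

$$m_t=M_t+c_t,\qquad e_t=0,\qquad \boldsymbol\theta_1=(2,\tau_1/2)^{\mathsf T},\qquad \boldsymbol\theta_t=(2,\tau_t)^{\mathsf T}\quad(t\ge2).$$

The gap between treatments is $\tau_1/2$ at stage 1 on $\{X=0\}$, and is at least one everywhere else. This gives (M4), so $P_{\mathbf b}\in\mathcal P$.

*The mixture.* Let $\bar P$ be the law of the observations when each $U_t^*$ is replaced by an independent, unobserved uniform variable. Draw the entries of $\mathbf b$ independently and uniformly. Condition on all the $U_t$ of the $n$ subjects. If no two subjects share a cell $\lfloor IU_t\rfloor$ at any stage, their variables $U_t^*$ are independent and uniform. Therefore

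$$\mathrm{TV}\Big(\int P_{\mathbf b}^n\,d\mathbf b,\ \bar P^n\Big)\le Tn^2/I=1/4. \tag{B.11}$$

Under $\bar P$, the treatment $A_t$ is a fair coin given $H_t$. Given $(H_t,A_t)$, the variable $\bar M_t$ has law $\mu_t$ if $Z_tA_t=0$, and law $\nu_t$ otherwise. The corresponding densities of $Y_t-o_t$ are

$$\mu_t*k_t\qquad\text{and}\qquad \nu_t*k_t+g_t*(W_{t+1}^1-W_{t+1}^0). \tag{B.12}$$

*The null.* Under $P_0$, let $A_t$ be a fair coin, and let $Y_t-o_t$ have density $\mu_t*k_t$ independently of $(H_t,A_t)$. Draw $Z_{t+1}$ from its conditional law under $\bar P$ given $(Z_t,A_t,Y_t-o_t)$.

By backward induction, $Q_t^o-o_t$ is constant, and $\varepsilon_t$ is the centered sum of the independent variables $Y_l-o_l$, $l\ge t$. Condition (B.8) again gives (M1) and (M2). The gaps satisfy the same bounds as before, so $P_0\in\mathcal P$.

Coupling the stages successively, (B.7) and (B.12) give $\mathrm{TV}(P_0,\bar P)\le1/(8n)$. Together with (B.11), this shows that the distance between $P_0^n$ and the mixture is at most $1/2$.

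*The regret.* The law of $H_1$ is the same under $P_0$ and every $P_{\mathbf b}$. On $\{X=0\}$, treatment 0 is optimal under $P_0$ and treatment 1 is optimal under $P_{\mathbf b}$. Both gaps equal $\tau_1/2$. For any regime, the stage-1 term in (2.1) under $P_{\mathbf b}$ does not depend on $\mathbf b$. Its sum with the stage-1 term under $P_0$ is at least $P(X=0)\tau_1/2$. Integrating against the minimum of the two sample laws shows that the average of the null risk and the mixture risk is at least

$$\frac12\cdot\frac12\cdot P(X=0)\frac{\tau_1}2=\frac18\Big(\frac{\tau_1}2\Big)^{1+\alpha}.$$

Finally, the two features at each stage are orthogonal, and $P(A_t=1|Z_t)=1/2$. We have $EX^2\ge1/2$. By (B.9), $P(Z_t=1)\ge1/4$ under $P_{\mathbf b}$ and $\bar P$, and hence $P_0(Z_t=1)\ge1/8$. The Gram matrices therefore have eigenvalues at least $1/16$. □

PROOF OF THEOREM 2. Put

$$L_1=L,\qquad L_{t+1}=\lceil L_t^{L_t/5}\rceil,\qquad v_t=L_t^{1/4},\qquad \beta_t=L_t^{-1/2}.$$

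If $L_*\ge e^5$, then $L_{t+1}\ge e^{L_t}$ and $L_{t+1}\ge\exp_t\{(L\log L)/5\}$. The logarithm of the left side of (B.4) is at most

$$-\tfrac1{20}L_t\log L_t+O(L_t^{3/4}).$$

For large $L_*$, Lemma 3 therefore supplies $(k_t,g_t)$ at every $t<T$. At the last stage take $k_T=\Pi_{L_T,v_T}$ and $g_T=0$. The left side of (B.8) is $O(\sum_tL_t^{-1/4})=O(L^{-1/4})$, uniformly in $T$. So (B.8) holds for large $L_*$.

*Case (i).* By (B.6), only the last term in (B.7) can be nonzero. Since $n\le L_{T+1}$, (B.2) bounds the left side of (B.7) by $\gamma L_{T+1}L_T^{-L_T/4}$, which is at most $1/4$ for large $L_*$. Lemma 4 completes this case.

*Case (ii).* We change the last stage so that its discrepancy vanishes as well. Let $\oplus$ denote addition modulo $\eta$ on $[-\eta/2,\eta/2)$. Redefine

$$\mu_T^+(x)=\mu_T(x\oplus\tau_T),\qquad \bar M_T=M_T\oplus(\tau_TZ_TA_T),\qquad \nu_T=\mu_T.$$

Since $|x|$ is 1-Lipschitz on this circle, $\mu_T^+/\mu_T\in[e^{-\gamma/2},e^{\gamma/2}]$. Under $\bar P$, the law of $\bar M_T$ given $Z_TA_T=1$ is again $\nu_T$.

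The law $W_T^1$ becomes $(\mu_T+\mu^c)/2$, where $\mu^c$ is the law of $M\oplus\tau_T$ for $M\sim\mu_T$. Since $\mu^c\le e^\gamma\mu_T$, its $\psi_1$ norm is still $O(1/L_T)$. Identity (B.3) holds with

$$K_T(x)=\int_{-\infty}^x\{\mu_T(\cdot-\tau_T)-\mu^c\}.$$

Each end interval of length $\tau_T$ has $\mu_T$-mass at most $\gamma e^{-2L_T}$. This follows from symmetry and (B.1), because the original $\nu_T$ vanishes on the left end interval. The circular shift differs from the ordinary shift by moving this mass a distance $\eta$. Thus the new $K_T$ is supported in $[-\eta,\eta]$ and satisfies $\|K_T\|_1\le\eta\gamma e^{-2L_T}$.

The proof of Lemma 3 uses only (B.3), this norm bound and the supports at stage $t+1$. It therefore applies with $t=T-1$. Every term in (B.7) is now zero, for every $n$.

The proof of Lemma 4 goes through with one change. Representation (M2) for $P_{\mathbf b}$ now contains

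$$e_T=-\eta Z_TA_T\,1\{M_T\ge\eta/2-\tau_T\}.$$

Treatment 1 remains optimal at stage $T$, with gap at least $2-\eta\ge1$. The $\mu_T^+$-mass of the right end interval equals the $\mu_T$-mass of the left one. Hence

$$Ee_T^2\le\gamma e^{-2L_T}\le e^{-L_T}\le\xi^2,$$

where the last step uses $L_T\ge\exp_{T-1}\{(L\log L)/5\}$. All the laws belong to $\mathcal P$, and the bound follows. □

## APPENDIX C: PROOF OF THEOREM 3

Throughout, $n$ is large. Constants may depend on $T$, $\kappa$ and the model constants.

*Upper bound.* For $T=1$, apply Theorem 1. For $T\ge2$, put

$$y_n=2\sigma(\log n)^{1/q},\qquad \lambda=\frac{\kappa\log n}{8Ty_n},\qquad \chi(y)=\exp\{\lambda\min(y-y_n,0)\}.$$

Use the estimator of Section 2 with $\mathcal X_t=\{\chi\}$ and $\delta_t=4\cdot3^{T-t}\gamma/\lambda$. The function $\chi$ is nondecreasing, bounded by one and $\lambda$-Lipschitz. With $\bar\delta=\sum_{l>t}\delta_l$, we have

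$$\lambda\delta_t=4\gamma+2\lambda\bar\delta.$$

Keep the notation of Appendix A, and set $\tilde{\mathcal E}_t=d+\mathcal E+\sum_{l>t}x_l$. Fix a weight $w$ and the corresponding functions $f_a,f_b$. The second line of (A.1), independence and (M3) give $P'f_a\le e^{2\gamma}P'f_b+O(\lambda\mathcal E)$. Therefore

$$Pf_a\le e^{2\gamma}Pf_b+O(\lambda\tilde{\mathcal E}_t). \tag{C.1}$$

Let $\mathcal M=E[e^{\lambda(\varepsilon_t-y_n)}1\{|\varepsilon_t|\le y_n/2\}]$. Since $P(|\varepsilon_t|>y_n/2)\le2/n$, we have, for $|x|\le y_n/2$,

$$\tfrac12n^{-\kappa/(4T)}\le\mathcal Me^{\lambda x}\le E\chi(\varepsilon_t+x)\le\mathcal Me^{\lambda x}+2/n. \tag{C.2}$$

By (A.1), $E(|\zeta_t|-\bar\delta)_+\lesssim\tilde{\mathcal E}_t$. Also $\eta+2B+\bar\delta\le y_n/2$. Use monotonicity of $\chi$ for the part of $\zeta_t$ within $\pm\bar\delta$, and the Lipschitz bound for the excess. With (C.2), this gives

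$$\begin{aligned}Pf_a&\ge e^{-\gamma-\lambda\bar\delta}\mathcal M\,E[we^{\lambda(m_t+D_a)}]-O(\lambda\tilde{\mathcal E}_t),\\ Pf_b&\le e^{\gamma+\lambda\bar\delta}\mathcal M\,E[we^{\lambda(m_t+D_b)}]+O(\lambda\tilde{\mathcal E}_t).\end{aligned}$$

Substitution in (C.1) yields

$$E\big[w\,\mathcal Me^{\lambda(m_t+D_b)}\{e^{\lambda(D_a-D_b-\delta_t)}-1\}\big]\lesssim\lambda\tilde{\mathcal E}_t.$$

Apply (C.2) and $e^x-1\ge x$, and sum over $(a,b,j)$. We obtain $x_t\lesssim n^{\kappa/(4T)}\tilde{\mathcal E}_t$. Backward induction gives $x_t\lesssim n^{\kappa/4}(d+\mathcal E)$ for all $t$. For $P'=\hat P$ we have $\mathbf Ed\lesssim\mathcal E\le\gamma n^{-\kappa/2}$, as before. By (A.2), the expected regret is

$$O\{(\gamma/\lambda)^{1+\alpha}+\gamma n^{-\kappa/4}\}.$$

Since $\lambda\asymp(\log n)^{1-1/q}$ and $\gamma^\alpha$ is bounded away from zero, this is the claimed order.

*Lower bound.* We verify the conditions of Lemma 4. At the only stage if $T=1$, and at all stages $t\ge2$ otherwise, take

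$$L_t=\lceil8q\log n/\log\log n\rceil,\qquad v_t=L_t^{1/(4q)},\qquad k_t=\Pi_{L_t,v_t},\qquad g_t=0.$$

By (B.2), each of the corresponding norms in (B.7) is at most $n^{-2+o(1)}$. Moreover, $\|k_t\|_{\psi_q}^q=O(v_t^q/\sqrt{L_t})=o(1)$ and $\|W_t^z\|_{\psi_q}=o(1)$. This proves the case $T=1$.

For $T\ge2$, let $c=\min(\sigma,\eta)/64$, and at stage 1 take

$$\beta=c(\log n)^{1/q-1},\qquad v=e\eta,\qquad L_1=\lceil10\eta/\beta\rceil.$$

Then $L_1\le L_2$. The left side of (B.4) is at most $256L_2\exp\{-\eta/(2\beta)\}$, which tends to zero. Let $(k,g)$ be given by Lemma 3.

Put $R=2\beta\log n$, which tends to infinity. Define $g_1=g1_{[-R,R]}$, and let $k_1$ be $k$ conditioned on $[-R-2\eta,R+2\eta]$. Condition (B.5) is preserved. Indeed, its left side vanishes for $|y|>R+\eta$, and $k_1(y-x)\ge k(y-x)$ for the remaining $y$.

By (B.5) for $(k,g)$ and the bound $k\le2k^+$,

$$\int_{|y|>R}|g|\le\int_{|y|>R-\eta}k\le2e^{-(R-v-2\eta)/\beta}=n^{-2+o(1)}.$$

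Truncation therefore changes both sides of (B.6) by $o(1/n)$ in $L^1$, and (B.7) holds.

Let $\tilde\ell$ be $\ell_\beta$ conditioned on $[-2R,2R]$. Then

$$k_1\le4\,\tilde\ell*\Pi_{L_1,v}*\mu_2*u_2,\qquad \|\tilde\ell\|_{\psi_q}^q\le2\beta(2R)^{q-1}\le(4c)^q.$$

The other convolution factors and the laws $W_1^z$ have $\psi_q$ norms tending to zero. Hence $\|k_1\|_{\psi_q}\le16c+o(1)$, and (B.8) holds. Lemma 4 applies with $\tau_1\asymp\gamma(\log n)^{1/q-1}$. □
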